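\documentclass{amsart}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title[A correlation inequality by reflection]{A reflection proof of a correlation inequality for stable vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a symmetric $q$-stable vector in $\R^k\times\R^{n-k}$, $0<q\le2$, and let $Y$ have independent blocks distributed as the two blocks of $X$. Koldobsky's inequality $\E f(X)\ge\E f(Y)$ holds for every continuous, strictly positive function $f$ on $\R^n\setminus\{0\}$ which is homogeneous of order $p\in(-n,0)$, satisfies $f(u,v)=f(u,-v)$, and is a positive definite distribution. We prove it directly from the definition of positive definiteness, applied to a family of random points and their mirror images. Characteristic functions, Clarkson's inequality and the Bochner--Schwartz theorem are not needed. The same proof covers symmetric infinitely divisible vectors, with the convention $f(0)=+\infty$.
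\end{abstract}

\maketitle

\section{Introduction}

Slepian's Lemma \cite{S} compares the maxima of Gaussian vectors in terms of their correlations. For maxima of absolute values there is the Gaussian correlation inequality, proved by Royen \cite{R}: the probability that a centered Gaussian vector lies in a centered cube does not increase when two complementary groups of coordinates are made independent. Long before Royen's work, Koldobsky \cite{K1} found an inequality of this kind for negative moments, valid for all symmetric stable vectors. This note gives an elementary proof of his theorem.

Fix $1\le k<n$ and write the points of $\R^n$ as $(u,v)$, where $u\in\R^k$, $v\in\R^{n-k}$. Denote by $T$ the reflection $T(u,v)=(u,-v)$. In what follows, $X=(U,V)$ is a random vector in $\R^n$ and $Y=(U,V')$, where $V'$ is a copy of $V$ independent of $U$. We assume that $X$ is symmetric and infinitely divisible, in the following form:
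\begin{itemize}
\item[(D)] for every $N$, the vector $X$ is distributed as a sum of $N$ independent, identically distributed, symmetric random vectors.
\end{itemize}
A symmetric $q$-stable vector satisfies (D), the summands being copies of $N^{-1/q}X$.

A function $f$ is homogeneous of order $p$ if $f(tx)=|t|^pf(x)$ for all $t\neq0$. We call a real locally integrable function $f$ a \emph{positive definite distribution} if
\begin{equation}\label{pd}
\iint f(x-y)\,\psi(x)\psi(y)\,dx\,dy\ge0
\quad\text{for every real }\psi\in C_c^\infty(\R^n).
\end{equation}
The condition $\hat f\ge0$ used in \cite{K1} implies \eqref{pd}, since the integral equals $(2\pi)^{-n}(\hat f,|\hat\psi|^2)$.

\begin{theorem}\label{main}
Let $X$ be symmetric $q$-stable with $0<q\le2$ or, more generally, let $X$ satisfy {\rm(D)}. Suppose that $f:\R^n\setminus\{0\}\to(0,\infty)$ is continuous and homogeneous of order $p\in(-n,0)$, that $f\circ T=f$, and that $f$ is a positive definite distribution. Put $f(0)=+\infty$. Then
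\[
\E f(X)\ge\E f(Y).
\]
\end{theorem}

The expectations may be infinite, and $X$ may be concentrated on a subspace. In the stable case the value $f(0)$ plays no role, because either $X=Y=0$ almost surely or neither vector has an atom at the origin. That case is Theorem 1 of \cite{K1}.

The proof in \cite{K1}, which also appears in \cite[Theorem 5]{K2}, follows the method that Koldobsky and Montgomery-Smith \cite{KM} used for products of continuous positive definite functions. It expresses the characteristic function of $X$ through an $L_q$-norm, estimates it by the Orlicz--Clarkson inequality, represents $f$ as the Fourier transform of a measure by the Bochner--Schwartz theorem, and applies a Parseval formula. The last step needs a justification of its own; see Remark (iii).

We replace these steps by one observation: there are arbitrarily many random points such that the difference of any two is distributed as $X$, while the difference between one point and the mirror image of another is distributed as $Y$. Placing the weight $+1$ at the points and $-1$ at their images proves the inequality for bounded positive definite functions (Section 2). One convolution then takes care of the singularity of $f$ (Section 3).

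Several of the ideas have earlier sources. Passing to the sum and difference of two copies is familiar from Ginibre's work \cite{G} on correlation inequalities, and Waymire \cite{W} derived a correlation inequality for spin systems from infinite divisibility. For $T=-I$, the positivity of kernels of the form $h(x-y)-h(x-Ty)$ underlies the inequalities in \cite{BLRS,LST}. Summing over many random points so that the diagonal becomes negligible is a device used by Alon and Yuster \cite{AY}. We are not aware of an earlier use of Lemma \ref{points} in this problem.

\section{Expectations of bounded positive definite functions}

The random points are built from the Rademacher functions, any two of which agree on exactly half of the discrete cube.

\begin{lemma}\label{points}
Let $X$ satisfy {\rm(D)}. For every $m\ge2$ there are random vectors $Z_1,\dots,Z_m$ such that, whenever $i\ne j$, the vector $Z_i-Z_j$ is distributed as $X$ and the vector $Z_i-TZ_j$ is distributed as $Y$.
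\end{lemma}

\begin{proof}
Take independent, identically distributed, symmetric vectors $W_\varepsilon$, indexed by $\varepsilon\in\{-1,1\}^m$, such that a sum of $2^{m-1}$ of them is distributed as $X$. Put
\[
Z_i=\frac12\sum_\varepsilon\varepsilon_iW_\varepsilon .
\]
For $i\neq j$ we have
\[
Z_i-Z_j=\sum_{\varepsilon:\ \varepsilon_i\ne\varepsilon_j}\varepsilon_iW_\varepsilon,
\qquad
Z_i+Z_j=\sum_{\varepsilon:\ \varepsilon_i=\varepsilon_j}\varepsilon_iW_\varepsilon .
\]
These sums run over disjoint sets of $2^{m-1}$ indices, and by symmetry the signs do not affect their distributions. So they are independent copies of $X$. The vector $Z_i-TZ_j$ consists of the first block of $Z_i-Z_j$ and the second block of $Z_i+Z_j$, and is therefore distributed as $Y$.
\end{proof}

\begin{proposition}\label{bounded}
Let $X$ satisfy {\rm(D)}, and let $h:\R^n\to\R$ be a bounded Borel function such that $h\circ T=h$ and
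\begin{equation}\label{pdf}
\sum_{a,b}c_ac_b\,h(x_a-x_b)\ge0
\end{equation}
for all finite families of points $x_a\in\R^n$ and real numbers $c_a$. Then $\E h(X)\ge\E h(Y)$.
\end{proposition}

\begin{proof}
Apply \eqref{pdf} to the points $Z_1,\dots,Z_m$ with coefficients $+1$ and the points $TZ_1,\dots,TZ_m$ with coefficients $-1$. Since $h\circ T=h$, this gives
\[
\sum_{i,j=1}^m\bigl(h(Z_i-Z_j)-h(Z_i-TZ_j)\bigr)\ge0 .
\]
Take expectations, using Lemma \ref{points} for the terms with $i\ne j$:
\[
m(m-1)\bigl(\E h(X)-\E h(Y)\bigr)+2m\sup|h|\ge0 .
\]
Divide by $m(m-1)$ and let $m\to\infty$.
\end{proof}

\section{Expectations of homogeneous functions of negative order}

Smoothing $f$ at the unit scale makes it bounded and hardly changes it at infinity. Homogeneity then allows us to recover $f$ by a dilation.

\begin{proof}[Proof of Theorem \ref{main}]
The function $f$ is locally integrable because $p>-n$. Fix a smooth radial probability density $\rho$ supported in the unit ball, and put
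\[
h(x)=\iint f(x+y-z)\,\rho(y)\rho(z)\,dy\,dz .
\]
Then $h$ is continuous and strictly positive on $\R^n$, and $h\circ T=h$. Inequality \eqref{pdf} for $h$ is exactly \eqref{pd} with $\psi=\sum_ac_a\rho(\cdot-x_a)$.

Near the unit sphere $S$, the function $f$ is uniformly continuous and bounded away from zero. Hence, uniformly in $\theta\in S$,
\[
\frac{h(r\theta)}{f(r\theta)}
=\iint\frac{f\bigl(\theta+(y-z)/r\bigr)}{f(\theta)}\,\rho(y)\rho(z)\,dy\,dz
\longrightarrow1\qquad(r\to\infty).
\]
In particular, $h$ tends to zero at infinity and is bounded. Since $h$ and $1/f$ are bounded on bounded sets, we also have $h\le Cf$ for some constant $C$. By homogeneity, the functions $h_t(x)=t^{-p}h(tx)$, $t>0$, satisfy
\[
0\le h_t\le Cf,\qquad \lim_{t\to\infty}h_t(x)=f(x)\quad\text{for every }x\in\R^n;
\]
at $x=0$ the limit holds because $h(0)>0$ and $p<0$.

Proposition \ref{bounded} applies to each $h_t$. We may assume that $\E f(X)<\infty$, and then Fatou's lemma and dominated convergence give
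\[
\E f(Y)\le\liminf_{t\to\infty}\E h_t(Y)\le\lim_{t\to\infty}\E h_t(X)=\E f(X).\qedhere
\]
\end{proof}

The application to maxima in \cite{K1} rests on the fact that positive definiteness is automatic when $p$ is close to $-n$ \cite[Proposition 3]{K1}. This, too, can be seen without the Fourier transform, by P\'olya's device of mixing triangular functions.

\begin{proposition}\label{auto}
If $-n<p<-n+1$, then every continuous non-negative function $f$ on $\R^n\setminus\{0\}$ which is homogeneous of order $p$ satisfies \eqref{pd}.
\end{proposition}

\begin{proof}
Put $s=1-n-p\in(0,1)$ and $g(x)=\int\psi(x+y)\psi(y)\,dy$. In polar coordinates, the integral in \eqref{pd} is
\[
\int_{\R^n} f(x)g(x)\,dx=\frac12\int_Sf(\theta)\int_\R|r|^{-s}g(r\theta)\,dr\,d\theta,
\]
and it converges absolutely. The inner integral is non-negative by Fubini's theorem, since $|r|^{-s}=s(s+1)\int_0^\infty(a-|r|)_+\,a^{-s-2}\,da$ and
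\[
\int_\R(a-|r|)_+\,g(r\theta)\,dr
=\int_{\R^n}\Bigl(\int_0^a\psi(y+b\theta)\,db\Bigr)^2dy\ge0 .\qedhere
\]
\end{proof}

Theorem \ref{main} can therefore be applied to $f(x)=(\max_i|x_i|)^p$.

\begin{corollary}
If $X$ satisfies {\rm(D)}, in particular if $X$ is symmetric $q$-stable, and if $-n<p<-n+1$, then, with $0^p=+\infty$,
\[
\E\Bigl(\max_{1\le i\le n}|X_i|\Bigr)^p\ge\E\Bigl(\max_{1\le i\le n}|Y_i|\Bigr)^p .
\]
\end{corollary}

For stable vectors and $n\ge3$, this inequality is known in the wider range $-n<p\le-n+3$, $p<0$; see \cite{K2}.

\subsection*{Remarks}
(i) In \cite{K1} the vector $Y$ is described as a symmetric $q$-stable vector with the prescribed block distributions and with $Y_i$, $Y_j$ independent for all $i\le k<j$. This is the same as independence of the two blocks, which is the form used there and here. For $q=2$ the equivalence is clear from the covariance matrix. For $q<2$, write the coordinates as stable integrals $Y_i=\int s_i\,dM$. Two such integrals are independent if and only if $s_is_j=0$ almost everywhere \cite[Theorem 3.5.3]{ST}. Thus the two groups of functions $s_i$ are supported on disjoint sets, and the blocks are independent.

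(ii) For Gaussian $X$, the vectors $Z_i$ of Lemma \ref{points} are independent copies of $X/\sqrt2$, and the lemma reduces to the usual rotation by $45^\circ$. The Rademacher construction is a substitute for this rotation when $X$ is not Gaussian.

(iii) Strict positivity of $f$ cannot be weakened to $f\ge0$. Take $n=2$, $k=1$ and
\[
f(x)=(x_1^2-x_2^2)^2\,|x|^{-11/2}.
\]
This function is homogeneous of order $-3/2$, invariant under $T$, and positive definite by Proposition \ref{auto}. If $X=(\zeta,\zeta)$, where $\zeta$ is a non-degenerate symmetric stable variable, then $\E f(X)=0<\E f(Y)$. All the other steps of the Fourier argument remain valid for this $f$, so it is the Parseval formula that fails. A complete version of that argument must therefore also include a step, like the bound $h\le Cf$ above, which uses strict positivity.

\begin{thebibliography}{99}

\bibitem{AY} N. Alon and R. Yuster, \emph{The 123 theorem and its extensions}, J. Combin. Theory Ser. A \textbf{72} (1995), 322--331.

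\bibitem{BLRS} A. Buja, B. F. Logan, J. A. Reeds and L. A. Shepp, \emph{Inequalities and positive-definite functions arising from a problem in multidimensional scaling}, Ann. Statist. \textbf{22} (1994), 406--438.

\bibitem{G} J. Ginibre, \emph{General formulation of Griffiths' inequalities}, Comm. Math. Phys. \textbf{16} (1970), 310--328.

\bibitem{K1} A. Koldobsky, \emph{A correlation inequality for the expectations of norms of stable vectors}, preprint (1996), arXiv:math/9603209.

\bibitem{K2} A. Koldobsky, \emph{Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes}, Canad. Math. Bull. \textbf{42} (1999), 344--353; numbering as in arXiv:math/9610208.

\bibitem{KM} A. Koldobsky and S. J. Montgomery-Smith, \emph{Inequalities of correlation type for symmetric stable random vectors}, Statist. Probab. Lett. \textbf{28} (1996), 91--97; arXiv:math/9503212.

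\bibitem{LST} M. Lifshits, R. L. Schilling and I. Tyurin, \emph{A probabilistic inequality related to negative definite functions}, High Dimensional Probability VI, Springer, Basel, 2013; arXiv:1205.1284.

\bibitem{R} T. Royen, \emph{A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions}, Far East J. Theor. Stat. \textbf{48} (2014), 139--145.

\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, New York, 1994.

\bibitem{S} D. Slepian, \emph{The one-sided barrier problem for Gaussian noise}, Bell System Tech. J. \textbf{41} (1962), 463--501.

\bibitem{W} E. Waymire, \emph{Infinitely divisible Gibbs states}, Rocky Mountain J. Math. \textbf{14} (1984), no.~3.

\end{thebibliography}

\end{document}
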